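# A Short Proof of the Unitary Property Theorem for Low-Rank Semidefinite Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Kong, Sun and Xiu turns error bounds for nonnegative vector recovery into error bounds for positive semidefinite matrix recovery, provided that the vector hypothesis holds for every unitary restriction of the measurement map. We prove it in a few lines, for an arbitrary hypothesis and an arbitrary error function. Apart from the spectral theorem, the proof uses one dimension count and the linearity of the trace. The dimension count gives Weyl's monotonicity of eigenvalues, which we show is in turn implied by the theorem. We also prove directly their characterizations of $s$-semigoodness and, for positive semidefinite signals and estimates, their stability bounds under the semigoodness conditions. No result on vector recovery is assumed.

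**Keywords:** semidefinite matrix recovery, unitary property, eigenvalue monotonicity, $s$-semigoodness, stable recovery

## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, let $\mathcal A:\mathbb S^n\to\mathbb R^m$ be linear, and let $b\in\mathbb R^m$. *Low-rank semidefinite matrix recovery* asks for a solution of

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0. \tag{1}$$

Replacing the rank by the trace gives the semidefinite program

$$\min\ \operatorname{tr}(X)\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0. \tag{2}$$

On diagonal matrices, (2) is the linear program used to recover sparse nonnegative vectors from a sensing matrix $A\in\mathbb R^{m\times n}$:

$$\min\ \|x\|_1\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{3}$$

Problem (1) and its variants arise in feedback synthesis, multidimensional scaling and phase retrieval; see [4].

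Juditsky, Kılınç Karzan and Nemirovski [3] characterized the *$s$-semigood* sensing matrices, for which (3) recovers every nonnegative $s$-sparse vector, and gave error bounds. For matrices, Wang, Xu and Tang [8] used an eigenvalue inequality of Weyl type to decide when every low-rank positive semidefinite matrix is the only feasible point for its measurements. Null space conditions for exact recovery by (2) were given by Oymak and Hassibi [6], and later, in a general framework, by Heuer, Matter, Pfetsch and Theobald [1].

Oymak, Mohan, Fazel and Hassibi [7] proved a general principle that transfers error bounds from vectors to matrices when there are no sign constraints. They restrict the measurement map to the singular directions of the error and apply Mirsky's inequality [5]. Zhang [10] recently used the same reduction for the matrix LASSO. Kong, Sun and Xiu [4, Theorem 2.3] formulated the semidefinite counterpart, which is our subject. Theirs is the only earlier proof of it that we know. It goes through an orthogonal decomposition of $\mathbb S^n$ and an auxiliary matrix recovery problem, and it has a gap that we describe in Section 2.

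Our proof keeps from [7, 4] the idea of working in a basis that diagonalizes the error. Given a signal $W$ and an estimate $X\succeq0$, it writes down the vector signal and estimate directly from ordered eigenvalues:

$$w=\lambda(W),\qquad x=\lambda(W)-\lambda(W-X).$$

Then $x\ge0$ by Weyl's monotonicity theorem [9], and the entries of $x$ add up to $\operatorname{tr}X$. The ingredients are classical. The contribution is the observation that they give the whole theorem, with no decomposition of $\mathbb S^n$ and no singular value inequality.

Section 2 contains the proof and compares it with the earlier arguments. Sections 3 and 4 are not needed for it. They give direct proofs of the results on $s$-semigoodness and stable recovery that [4] derives from its main theorem and from [3]. Section 5 concludes.

## 2 The Unitary Property

We write $\lambda(X)$ for the vector of eigenvalues of $X\in\mathbb S^n$ in nonincreasing order, and $\|X\|_*=\|\lambda(X)\|_1$ for the nuclear norm. Vector inequalities are entrywise, and $\|\cdot\|$ is a fixed norm on $\mathbb R^m$. For an orthogonal matrix $U$, the *restriction* $A_U\in\mathbb R^{m\times n}$ is defined by

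$$A_Ux=\mathcal A\big(U\operatorname{Diag}(x)U^T\big).$$

**Definition 2.1** ([4], after [7]) *Given a property $\mathbf P$ of $m\times n$ matrices, $\mathcal A$ has the* unitary property *$\mathbf P^{\mathbf u}$ when every $A_U$ has $\mathbf P$.*

Fix a norm $\|\cdot\|_v$ on $\mathbb R^n$ with corresponding unitarily invariant norm $\|X\|_m=\|\lambda(X)\|_v$. Fix also any function $h:\mathbb R^n\times\mathbb R\to\mathbb R$ and any property $\mathbf Q$ of vectors. The statements of [4] about a matrix $A\in\mathbb R^{m\times n}$ are:

- $v_1$: $A$ has $\mathbf P$.
- $v_2$: If $w,x\ge0$, $\|\varsigma\|\le\varepsilon$, $\|Ax-(Aw+\varsigma)\|\le\varepsilon$ and $\|x\|_1\le\|w\|_1$, then $\|x-w\|_v\le h(w,\varepsilon)$.
- $v_3$: Every nonzero $x\in\ker A$ has $\mathbf Q$.

Their counterparts for $\mathcal A$ are:

- $M_1$: $\mathcal A$ has $\mathbf P^{\mathbf u}$.
- $M_2$: If $W,X\succeq0$, $\|\varsigma\|\le\varepsilon$, $\|\mathcal AX-(\mathcal AW+\varsigma)\|\le\varepsilon$ and $\|X\|_*\le\|W\|_*$, then $\|X-W\|_m\le h(\lambda(W),\varepsilon)$.
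- $M_3$: For every nonzero $X\in\ker\mathcal A$, the vector $\lambda(X)$ has $\mathbf Q$.

We have written out the sign constraints, which [4] imposes by referring to problems (3) and (2). An implication $v_1\Rightarrow v_j$ is understood to hold for all $A$.

The only lemma is Weyl's monotonicity theorem. We include its standard proof (cf. [2, Section 4.3]).

**Lemma 2.2** *If $W,Z\in\mathbb S^n$ and $W-Z\succeq0$, then $\lambda(Z)\le\lambda(W)$.*

**Proof** Take orthonormal eigenbases of $Z$ and $W$, ordered by nonincreasing eigenvalue. The span of the first $i$ eigenvectors of $Z$ has dimension $i$, so it contains a unit vector $u$ orthogonal to the first $i-1$ eigenvectors of $W$. Then $\lambda_i(Z)\le u^TZu\le u^TWu\le\lambda_i(W)$. □

**Theorem 2.3** ([4, Theorem 2.3]) *For every property $\mathbf P$,*

$$(v_1\Rightarrow v_2)\ \Longrightarrow\ (M_1\Rightarrow M_2), \tag{4}$$

$$(v_1\Rightarrow v_3)\ \Longrightarrow\ (M_1\Rightarrow M_3). \tag{5}$$

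**Proof** Assume $M_1$ and $v_1\Rightarrow v_2$, so that every $A_U$ satisfies $v_2$. Given $W,X,\varsigma,\varepsilon$ as in $M_2$, write $W-X=U\operatorname{Diag}(z)U^T$ with $z=\lambda(W-X)$, and put

$$w=\lambda(W),\qquad x=w-z.$$

Then $w\ge0$, and Lemma 2.2 gives $x\ge0$ because $X\succeq0$. Hence

$$\|x\|_1=\operatorname{tr}W-\operatorname{tr}(W-X)=\|X\|_*\le\|W\|_*=\|w\|_1 .$$

Also $A_U(x-w)=\mathcal A(X-W)$, so $\|A_Ux-(A_Uw+\varsigma)\|\le\varepsilon$. By $v_2$ for $A_U$,

$$\|X-W\|_m=\|z\|_v=\|x-w\|_v\le h(\lambda(W),\varepsilon).$$

This proves (4). For (5), if $X=U\operatorname{Diag}(\lambda(X))U^T$ is a nonzero element of $\ker\mathcal A$, then $\lambda(X)$ is a nonzero element of $\ker A_U$, and $v_3$ for $A_U$ applies. □

The hypothesis $W\succeq0$ served only to give $w\ge0$. The same proof therefore works if $v_2$ and $M_2$ allow all $w\in\mathbb R^n$ and all $W\in\mathbb S^n$.

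**Comparison with earlier proofs** The argument in [4] splits $\mathbb S^n$ into the matrices diagonalized by $U$ and their orthogonal complement. It projects $W$ onto the first summand to obtain $U\operatorname{Diag}(d)U^T$, checks positivity and nuclear norms for the projected pair, forms new measurements, and then passes to vectors. It finishes with $h(d,\varepsilon)=h(\lambda(W),\varepsilon)$. The statement of [4, Lemma 2.2] does announce $d=\lambda(W)$, but the vector constructed in its proof is the diagonal of $U^TWU$. The two can differ. For

$$W=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad X=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad W-X=\operatorname{Diag}(3,-3),$$

the projection gives $d=(4,1)$, whereas $\lambda(W)=(5,0)$, so the sparsity of the signal is lost. Our proof gives $w=(5,0)$ and $x=(2,3)$. Removing the projection thus shortens the argument and closes the gap.

The proof in [7] quotes Mirsky's inequality $\|\sigma(B)-\sigma(C)\|_1\le\|B-C\|_*$ for the vectors of singular values. This controls the norm of the vector estimate but not its signs. In the example, that estimate is $\sigma(W)-\sigma(W-X)=(2,-3)$ up to an overall sign, so $v_2$ would not apply. With signed eigenvalues, Lemma 2.2 supplies the signs, and the norm estimate becomes a trace identity.

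Moreover, our one lemma is no stronger than the theorem.

**Remark 2.4** *Implication (4) implies Lemma 2.2.* Let $W-Z\succeq0$. After adding a multiple of $I$ to both matrices, we may assume that $z=\lambda(Z)$ has positive entries. Choose $\mathcal A$ with kernel $\mathbb RZ$, and let $\mathbf P$ say that every kernel vector is a multiple of a rearrangement of $z$. Then $M_1$ holds. Take $\|\cdot\|_v=\|\cdot\|_1$ and

$$h(w,0)=\|z\|_1\min_i\frac{w_i^\downarrow}{z_i},\qquad h(w,\varepsilon)=2\|w\|_1\quad(\varepsilon\ne0),$$

where $w^\downarrow$ is the nonincreasing rearrangement of $w$.

We check $v_1\Rightarrow v_2$. For $\varepsilon>0$ it is the triangle inequality. For $\varepsilon=0$, we have $w-x=tz'$ for a rearrangement $z'$ of $z$, and $t\ge0$ because $\|x\|_1\le\|w\|_1$. From $tz'\le w$ we get $tz\le w^\downarrow$, so $\|x-w\|_1=t\|z\|_1\le h(w,0)$. By (4), $M_2$ holds. Taking $X=W-Z$ and $\varepsilon=0$ in it gives $1\le\min_i\lambda_i(W)/z_i$, as claimed.

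## 3 S-semigoodness

Fix an integer $1\le s\le n$. The following three definitions are from [4], where they are modelled on the vector case [3].

**Definition 3.1** *$\mathcal A$ is* $s$-semigood *when each $W\succeq0$ of rank at most $s$ is the only solution of (2) with $b=\mathcal AW$.*

**Definition 3.2** *Let $\zeta\in(0,1)$, $\theta\ge1$ and $\beta\ge0$. For $Z\in\mathbb S^n$ with $z=\lambda(Z)$, and an index set $J$ with $|J|\le s$, consider the inequality*

$$\sum_{i\in J}z_i\le\beta\|\mathcal AZ\|+\zeta\sum_{i\notin J}\max(-z_i,\theta z_i). \tag{6}$$

*Then $\mathcal A$ satisfies*

*i) $SG_s(\zeta,\theta)$ if (6) holds whenever $\mathcal AZ=0$ (so $\beta$ plays no role);*

*ii) $SG_{s,\beta}(\zeta,\theta)$ if (6) always holds;*

*iii) $SG_{s,\beta}(\zeta)$ if (6) holds whenever $z_i\le0$ for all $i\notin J$ (so $\theta$ plays no role).*

**Definition 3.3** *$\mathcal A$ has* semiNSP *of order $s$ when every nonzero $Z\in\ker\mathcal A$ with at most $s$ positive eigenvalues has negative trace.*

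In [4] the last requirement is written as $\sum_{i\in J}z_i<\sum_{i\notin J}|z_i|$, where $|J|=s$ and $z_i\le0$ outside $J$. This is the same as $\operatorname{tr}Z<0$.

**Theorem 3.4** ([4, Theorems 3.3 and 3.5]) *With parameters in the ranges of Definition 3.2, the following are equivalent:*

*a) $\mathcal A$ is $s$-semigood;*

*b) $SG_s(\zeta,\theta)$ holds for some $\zeta,\theta$;*

*c) $SG_{s,\beta}(\zeta,\theta)$ holds for some $\zeta,\theta,\beta$;*

*d) $SG_{s,\beta}(\zeta)$ holds for some $\zeta,\beta$;*

*e) $\mathcal A$ has semiNSP of order $s$.*

Our proof of a) ⇔ e) follows the pattern of [8, Theorem 5]. The constants in c) come from a standard compactness argument. We run it in $\mathbb S^n$, so that they do not depend on an eigenbasis.

**Proof** a) ⇔ e). If a) fails, there are distinct $W,X\succeq0$ with $\operatorname{rank}W\le s$, $\mathcal AX=\mathcal AW$ and $\operatorname{tr}X\le\operatorname{tr}W$. By Lemma 2.2, $Z=W-X$ has at most $s$ positive eigenvalues, so it violates e). Conversely, if $Z$ violates e), its positive part $W$ and its negative part $X$ form such a pair.

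c) ⇒ b) and c) ⇒ d) hold by definition.

b) or d) ⇒ e). Let $Z$ be as in Definition 3.3, and let $p$ and $q$ be the traces of its positive and negative parts. With $J=\{i:z_i>0\}$, either hypothesis gives $p\le\zeta q$. As $p+q>0$, it follows that $q>0$ and $\operatorname{tr}Z=p-q<0$.

e) ⇒ c). Suppose c) fails. For each integer $k\ge2$, inequality (6) with $\zeta=1-1/k$ and $\theta=\beta=k$ then fails for some $J_k$ and some $Z_k=U_k\operatorname{Diag}(z^k)U_k^T$, where $z^k=\lambda(Z_k)$. By homogeneity we may take $\|z^k\|_1=1$. Along a subsequence, $J_k=J$ is constant, $U_k\to U$ and $z^k\to z$. We have

$$1\ge\sum_{i\in J}z^k_i>k\|\mathcal AZ_k\|+\Big(1-\frac1k\Big)\sum_{i\notin J}\max(-z^k_i,kz^k_i).$$

Every term on the right is nonnegative. Therefore

$$\|\mathcal AZ_k\|\le\frac1k,\qquad z_i^k\le\frac1{k-1}\quad(i\notin J),\qquad \sum_{i\in J}z_i^k+\Big(1-\frac1k\Big)\sum_{i\notin J}z_i^k\ge0.$$

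The limit $Z=U\operatorname{Diag}(z)U^T$ is thus a nonzero element of $\ker\mathcal A$ with at most $s$ positive eigenvalues and nonnegative trace. This contradicts e). □

## 4 Exact and Stable Recovery

For noisy data, consider

$$\operatorname{Opt}(b)=\min\{\|X\|_*:\ \|\mathcal AX-b\|\le\varepsilon,\ X\succeq0\}. \tag{7}$$

For $W\succeq0$, let $W^s$ be a best approximation of rank at most $s$, so that $\|W-W^s\|_*=\sum_{i>s}\lambda_i(W)$. Put $\alpha=\max_{Z\ne0}\|\mathcal AZ\|/\|Z\|_*$. Lemma 2.2 lets us carry out the usual null space estimate directly on the eigenvalues of the error. The constants are those found in [3] for vectors.

**Theorem 4.1** ([4, Theorem 4.1]) *Let $W,X\succeq0$ satisfy $\|\mathcal AW-b\|\le\varepsilon$, $\|\mathcal AX-b\|\le\vartheta$ and $\|X\|_*\le\operatorname{Opt}(b)+\upsilon$. With parameters in the ranges of Definition 3.2, suppose that either*

*1) $SG_{s,\beta}(\zeta,\theta)$ holds, and $\gamma=\zeta\theta$; or*

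*2) $SG_{s,\beta}(\zeta)$ holds, and $\gamma=\beta\alpha$.*

*Then*

$$\|X-W\|_*\le\frac{2\beta(\vartheta+\varepsilon)+2(1+\gamma)\|W-W^s\|_*+(1+\zeta)\upsilon}{1-\zeta}.$$

**Proof** Let $Z=W-X$ and $z=\lambda(Z)$, and let $p$ and $q$ be the traces of the positive and negative parts of $Z$. Then $\|\mathcal AZ\|\le\vartheta+\varepsilon$. Since $W$ is feasible for (7), we also have $q-p=\operatorname{tr}X-\operatorname{tr}W\le\upsilon$. By Lemma 2.2,

$$t:=\sum_{i>s}\max(z_i,0)\le\sum_{i>s}\lambda_i(W)=\|W-W^s\|_*.$$

We claim that

$$p-t\le\beta(\vartheta+\varepsilon)+\zeta q+\gamma t. \tag{8}$$

Take $J=\{i\le s:z_i>0\}$, so that $\sum_{i\in J}z_i=p-t$. In case 1), apply (6) to $Z$; the sum outside $J$ equals $q+\theta t$. In case 2), apply (6) to the matrix $Z'$ obtained from $Z$ by replacing each positive $z_i$ with $i>s$ by zero. Its eigenvalues outside $J$ are nonpositive with sum $-q$, and $\|\mathcal AZ'\|\le\vartheta+\varepsilon+\alpha t$ because $\|Z-Z'\|_*=t$. This proves (8) in both cases.

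Inserting $q\le p+\upsilon$ in (8) gives

$$(1-\zeta)p\le\beta(\vartheta+\varepsilon)+(1+\gamma)t+\zeta\upsilon.$$

The result follows from $\|Z\|_*=p+q\le2p+\upsilon$. □

When $\varepsilon=\vartheta=\upsilon=0$ and $\operatorname{rank}W\le s$, the bound gives $X=W$. Conversely, exact recovery of *every* such $W$ is $s$-semigoodness, so by Theorem 3.4 it forces both 1) and 2) for suitable parameters. This is the exact recovery statement [4, Theorem 4.2], read uniformly in $W$.

## 5 Conclusion

The pair $w=\lambda(W)$, $x=\lambda(W)-\lambda(W-X)$ converts a semidefinite recovery instance into a nonnegative vector instance. The conversion preserves the spectrum of the signal, the objective values, the residual and the norm of the error. This proves the unitary property theorem from eigenvalue monotonicity alone. With a compactness argument and a scalar estimate, the same monotonicity also gives the characterizations of $s$-semigoodness and the stability bounds.
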